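# Quadratic minimization: which errors admit an instance-optimal method, and what the optimal value is worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every convex quadratic, conjugate gradient minimizes the function value over the span of past gradients. The Heavy-ball method with Polyak step-sizes does the same for the distance to the solution, but it needs the optimal value $f_\star$. We determine all error measures $\langle x-x_\star,Q(H)(x-x_\star)\rangle$ for which such a guarantee is possible, even allowing randomization, arbitrary queries, extra gradients and a constant factor in the error. They are exactly those with $Q(\lambda)$ comparable to $\lambda^k$ for an integer $k\ge1$. Knowing $f_\star$ adds exactly one more, the distance.

For every other nonnegative power of $H$, we find the exact exponent of the condition number $\kappa$ in the best possible loss. We also show that $f_\star$ cannot be estimated cheaply: replacing it costs $\Theta(\sqrt\kappa)$ gradients, even on problems where a single Polyak step reaches the target accuracy.

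## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\ f(x)\triangleq\tfrac12\langle x-x_\star,H(x-x_\star)\rangle+f_\star,\qquad 0\prec H\preceq I, \tag{1}
$$

in arbitrary dimension, from a starting point $x_0$. Let $g=\nabla f(x_0)$ and $\mathcal K_t=\operatorname{span}\{g,Hg,\dots,H^{t-1}g\}$. A continuous function $Q:(0,1]\to(0,\infty)$ defines a norm and a benchmark:

$$
\|v\|_Q^2\triangleq\langle v,Q(H)v\rangle,\qquad E_t^Q\triangleq\min_{x\in x_0+\mathcal K_t}\|x-x_\star\|_Q .
$$

Thus $E_t^Q$ is the best error that $t$ steps in the span of the gradients can achieve on the given instance. We write $E_t$ when $Q=1$.

Goujaud, Taylor and Dieuleveut [10] showed that a Heavy-ball recursion attains $E_t^Q$ whenever $Q$ is a polynomial. For $Q=1$, its parameters are computed from the Polyak step-size $2(f(x_t)-f_\star)/\|\nabla f(x_t)\|^2$ and two consecutive gradients. They point out that $f_\star$ is usually unknown, and they observe that conjugate gradient (CG), which does not use it, behaves similarly in their experiments.

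This raises two questions. Is $f_\star$ needed, or can some other method be almost as good on every instance? And how far does instance optimality extend beyond polynomial $Q$?

We answer both for general first-order methods. A *method with $T$ calls* queries $(f(x),\nabla f(x))$ at $T$ arbitrary points, chosen adaptively and possibly at random, and returns an arbitrary point $\hat x$. It is *informed* if it also receives $f_\star$. We set

$$
k_0=0\ \text{ for informed methods},\qquad k_0=1\ \text{ for uninformed methods}.
$$

A method has *ratio $C$ against $E_t^Q$* on a class of instances if, on each instance of the class, $\|\hat x-x_\star\|_Q\le C E_t^Q$ with probability at least $2/3$.

**Theorem 1.1 (Classification).** *On the class of all instances (1), the following are equivalent.*

1. *For some integer $k\ge k_0$, the function $Q(\lambda)/\lambda^k$ is bounded above and below by positive constants.*
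2. *There are constants $C,\ell$ such that, for every $t\ge1$, a deterministic method with $t+\ell$ calls has ratio $C$ against $E_t^Q$.*
3. *For some finite $C$ and $T$, a method with $T$ calls has ratio $C$ against $E_1^Q$.*

Up to equivalence of norms, the family of [10] is therefore complete, and its first member requires $f_\star$. Instance optimality also fails to interpolate. An informed method can have it for $Q=1$ and for $Q=\lambda$, but not for $Q=\sqrt\lambda$.

The next result measures this failure. Let $\mathcal Q_\kappa$ be the class of instances with $\kappa^{-1}I\preceq H\preceq I$.

**Theorem 1.2 (Optimal ratio).** *Let $Q(\lambda)=\lambda^a$, where $a\ge0$ and $a\notin\{k_0,k_0+1,\dots\}$. Put $\alpha=a-\lfloor a\rfloor$ and*

$$
\varphi(a)=\begin{cases}\dfrac{k_0-a}{2}, & a<k_0,\\[2mm] \dfrac{\alpha(1-\alpha)}{2(1+\alpha)}, & k_0<a<k_0+1,\\[2mm] \dfrac{\alpha(1-\alpha)}{4}, & a>k_0+1.\end{cases}
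$$

*For every $t\ge1$, a deterministic method with $t+1+\lceil a/2\rceil$ calls has ratio $4\kappa^{\varphi(a)}$ against $E_t^Q$ on $\mathcal Q_\kappa$.*

*Conversely, for every $T$ there is $c(a,T)>0$ such that, for all large $\kappa$, no method with $T$ calls has ratio below $c(a,T)\kappa^{\varphi(a)}$ on $\mathcal Q_\kappa$, even against $E_1^Q$.*

For the distance, we also determine the dependence on $T$ and on the success probability. If $E_t\le\varepsilon$, the method of [10] comes within $\varepsilon$ of $x_\star$ using $t$ calls. Without $f_\star$, the following holds.

**Theorem 1.3 (The value of $f_\star$).** *Let $t\ge1$, $T\ge2t$, $C\ge2$ and $\varepsilon>0$. Consider uninformed methods with $T$ calls, on the instances of $\mathcal Q_\kappa$ with $E_t\le\varepsilon$. Let $p_\star$ be the supremum, over these methods, of the worst-case probability that $\|\hat x-x_\star\|\le C\varepsilon$. Then*

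$$
\min\Big\{1,\frac{CT}{5\sqrt\kappa}\Big\}\ \le\ p_\star\ \le\ \frac{128\,CT}{\sqrt\kappa}.
$$

All our lower bounds remain valid if the method is told every eigenvalue of $H$, with its multiplicity.

**Notations.** $\mathbb R_t[X]$ is the space of polynomials of degree at most $t$, and $\mathcal P_t=\{P\in\mathbb R_t[X]:P(0)=1\}$. We write $|P|_1$ for the sum of the absolute values of the coefficients of $P$. Unless stated otherwise, measures are nonnegative and finitely supported.

### 1.1 Preliminary material

**Polynomials and moments.** Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $H$. The *spectral measure* of the instance is $\rho=\sum_i\langle x_0-x_\star,v_i\rangle^2\delta_{\lambda_i}$. The points of $x_0+\mathcal K_t$ are the vectors $x_\star+P(H)(x_0-x_\star)$ with $P\in\mathcal P_t$, so

$$
(E_t^Q)^2=\min_{P\in\mathcal P_t}\int P^2Q\,d\rho .
$$

Since $Hv=\nabla f(x_0+v)-g$, a method can compute $g,\dots,H^{T-1}g$ with $T$ calls. Their inner products give the moments $m_j=\int\lambda^jd\rho$ for $2\le j\le2T$. Moreover $m_1=2(f(x_0)-f_\star)$. Hence $T$ calls give the moments of orders $k_0+1,\dots,2T$.

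**Gauss quadrature.** Let $\nu$ be a measure on $(0,\infty)$ with at least $r$ atoms. Its $r$-point Gauss rule is the unique measure with $r$ atoms that has the same moments of orders $0,\dots,2r-1$. Its atoms lie in the convex hull of the support of $\nu$. For every $s\ge0$, it gives a lower bound on $\int(\lambda+s)^{-1}d\nu$. See [9].

**Geometric means.** For positive definite matrices and $0<\alpha<1$, let

$$
A\#_\alpha B=A^{1/2}(A^{-1/2}BA^{-1/2})^\alpha A^{1/2}.
$$

This operation commutes with congruences, so it is defined for quadratic forms. It is monotone in both arguments, and

$$
(cA)\#_\alpha B=c^{1-\alpha}(A\#_\alpha B),\qquad \det(A\#_\alpha B)=(\det A)^{1-\alpha}(\det B)^\alpha .
$$

We also use the operator Jensen inequality $(Z^\alpha)_V\preceq(Z_V)^\alpha$, where $Z_V$ is the compression of $Z\succ0$ to a subspace $V$. See [3].

### 1.2 Related works

Polyak step-sizes [15] replace curvature parameters by $f_\star$. Deng, Lan and Lin [6] combine them with momentum to obtain optimal worst-case rates for Hölder-smooth convex problems. For guarantees in function value, $f_\star$ can be estimated at a logarithmic cost, as in Hazan and Kakade [11]. Theorem 1.3 shows that no such scheme preserves the distance guarantee of [10].

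Faber and Manteuffel [8] characterized the matrices for which optimal Krylov methods have short recurrences. Ashby, Manteuffel and Saylor [2] classified CG-type methods by their inner product and examined when their coefficients are computable. Theorem 1.1 concerns the information available to an arbitrary method, and it allows approximate optimality.

SYMMLQ [14] minimizes the distance without $f_\star$, but over the smaller space $x_0+H\mathcal K_{t-1}$. Gauss and Gauss–Radau rules are standard tools for bounding errors [7, 9]. We use them to choose the iterate.

Amsel et al. [1] call a Krylov method nearly instance optimal if it loses a factor $C$ in error and a factor $1/c$ in iterations. Their constants for rational matrix functions depend on the conditioning. Theorem 1.3 shows that $C/c=\Omega(\sqrt\kappa)$ is unavoidable already for $H^{-1}g$, for any algorithm based on matrix-vector products. Instance-wise iteration counts are also studied in [12].

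The optimality of Krylov information for deterministic methods is due to Nemirovski and Yudin; see [5, 13]. Chewi et al. [4] reduce adaptive queries to Krylov data from Gaussian vectors, and then match moments. Lemma 2.1 adapts their idea to an initial gradient that is correlated with $H$.

## 2 Main theorems

### 2.1 From methods to polynomials

Fix $T$. We call measures on $(0,1]$ *twins* if they have the same moments of orders $k_0+1,\dots,4T+2$. In high dimension, a method must treat twins with the same polynomial.

**Lemma 2.1.** *Let $\rho_1,\dots,\rho_M$ be twins, and let $\Lambda$ be the union of their supports. Fix a method with $T$ calls and $\eta>0$. There are random instances with spectral measures $\rho_1,\dots,\rho_M$, a coupling of the runs of the method on them, and a random $R\in\mathcal P_{T+1}$ such that, with probability at least $1-\eta$,*

$$
\|\hat x_i-x_{\star,i}\|_Q^2\ge\tfrac12\int R^2Q\,d\rho_i\qquad\text{for all }i .
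$$

*The Hessians all have spectrum $\Lambda$, with the same multiplicities.*

*Proof.* Let $H_0$ be diagonal, with each $\lambda\in\Lambda$ repeated $N$ times. Choose a unit vector $u_\lambda$ in each eigenspace. For $\rho=\rho_i$, put $e=\sum_\lambda\sqrt{\rho(\{\lambda\})}\,u_\lambda$ and $g_0=H_0e$. With $O$ a Haar orthogonal matrix, take

$$
x_0=0,\qquad f(x)=\langle Og_0,x\rangle+\tfrac12\langle x,OH_0O^\top x\rangle .
$$

Then $x_\star=-Oe$, and the spectral measure is $\rho_i$. In the informed case, $f_\star=-m_1/2$ does not depend on $i$. We give $Og_0$ to the method for free, so a call amounts to computing $OH_0O^\top x$.

*Simulating the run.* We reveal $O$ gradually. At any time it is known on a subspace $V$, and it is conditionally uniform among the orthogonal extensions. Let $\xi_1,\dots,\xi_{T+1}$ be independent standard Gaussian vectors.

- To apply $O$ to a vector outside $V$, send its normalized component in $V^\perp$ to a uniform unit vector of $(OV)^\perp$.
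- To apply $O^\top$ to a vector outside $OV$, send its normalized component in $(OV)^\perp$ to the normalized projection of the next $\xi_j$ on $V^\perp$.

We use these rules for $g_0$, for the $T$ calls, and finally to compute $O^\top\hat x$. By induction, $V$ is spanned by combinations of the vectors $H_0^lg_0$ and $H_0^l\xi_j$ with $l\le T$. The coefficients, and everything the method sees, are determined by the Gram matrix $\Gamma$ of these vectors and by random variables $\zeta$ independent of the $\xi_j$. Therefore

$$
O^\top(\hat x-x_\star)=R(H_0)e+\sum_jp_j(H_0)\xi_j, \tag{2}
$$

where the $p_j$ are polynomials and $R\in\mathcal P_{T+1}$. The polynomial $R$ is a function of $(\Gamma,\zeta)$, and this function does not depend on $i$.

*Coupling the runs.* Let $\Xi_\lambda\in\mathbb R^{N\times(T+1)}$ contain the components of the $\xi_j$ in the eigenspace of $\lambda$. Put $S_\lambda=\Xi_\lambda^\top\Xi_\lambda$ and $z_\lambda=\Xi_\lambda^\top u_\lambda$. The matrix $\Gamma$ is determined by the common moments, the matrices $S_\lambda$, and the vectors

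$$
y_l=\sum_\lambda\lambda^{l+1}\sqrt{\rho(\{\lambda\})}\,z_\lambda,\qquad 0\le l\le2T .
$$

By rotation invariance, $z_\lambda=S_\lambda^{1/2}o_\lambda$, where $o_\lambda$ is independent of $S_\lambda$ and is distributed as the first $T+1$ coordinates of a uniform unit vector of $\mathbb R^N$. As $N\to\infty$, the vector $\sqrt N o_\lambda$ tends to a standard Gaussian in total variation, and $S_\lambda/N\to I$ in probability.

Up to $o(1)$ in total variation, the $z_\lambda$ are therefore standard Gaussians, independent of each other and of the $S_\lambda$. The family $(y_l)$ is then centered Gaussian, and its covariance involves only $m_2,\dots,m_{4T+2}$. So the laws of $\Gamma$ for different $i$ are $o(1)$ apart. We couple them to agree with probability $1-o(1)$ and use the same $\zeta$ in all runs. On that event, all runs have the same $R$.

*Bounding the error.* The squared norm of the projection of $u_\lambda$ on the range of $\Xi_\lambda$ has mean $(T+1)/N$. With probability $1-o(1)$, it is at most $1/2$ for every $\lambda$ and every run. The component of (2) in the eigenspace of $\lambda$ then has squared norm at least $\frac12R(\lambda)^2\rho_i(\{\lambda\})$. Multiply by $Q(\lambda)$, sum over $\lambda$, and take $N$ large. ∎

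Suppose that a method has ratio $C$ against $E_1^Q$, and put $K=2C^2$. On two twins, both coupled runs succeed with probability at least $1/3$. Lemma 2.1 then gives a single $R\in\mathcal P_{T+1}$ with

$$
\int R^2Q\,d\rho_i\ \le\ K\min_{P\in\mathcal P_1}\int P^2Q\,d\rho_i,\qquad i=1,2. \tag{3}
$$

We call the minimum on the right the *optimal cost* of the measure. If the method has ratio $C$ only on $\mathcal Q_\kappa$, then (3) holds for twins supported in $[\kappa^{-1},1]$.

**Three elementary tools.** Let $n=4T+2$. Fix a set $Y$ of $n$ points in $[\frac12,1]$, and let $\beta=\sum_{y\in Y}\delta_y$. In Sections 2.1–2.3, implied constants depend only on $T$ and $Q$.

* **(T1)** Suppose the moments of two measures, over a fixed range of $n$ consecutive orders, differ by at most $\delta$. Then adding to each a measure of mass $O(\delta)$ on $Y$ makes those moments equal.

* **(T2)** Every $R\in\mathbb R_{T+1}[X]$ satisfies $|R|_1^2=O(\int R^2d\beta)$.

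* **(T3)** If $R(0)=1$, $|R(z)|\le\frac12$ and $z|R|_1\le G$, then $|R(\lambda)|\ge\lambda/(8z)$ whenever $8z\le\lambda\le\min\{1,1/(4G)\}$.

For (T1), solve the Vandermonde system and split the solution into its positive and negative parts. Property (T2) is the equivalence of two norms on a finite-dimensional space.

For (T3), let $S(\lambda)=z(R(\lambda)-1)/\lambda$. Then $|S|_1\le G$ and $|S(z)|\ge\frac12$. In the stated range, $|S(\lambda)-S(z)|\le G\lambda\le\frac14$. Hence $|R(\lambda)|\ge\lambda/(4z)-1\ge\lambda/(8z)$.

### 2.2 From instance optimality to polynomial weights

*Proof of Theorem 1.1.* Assume statement 1. For $P\in\mathcal P_t$, the quantity $\int\lambda^kP^2d\rho-m_k$ depends only on $m_{k+1},\dots,m_{k+2t}$. It can therefore be minimized with $t+\lceil k/2\rceil$ calls. The result is the iterate of [10] for the weight $\lambda^k$. Equivalence of the two norms gives statement 2, which implies statement 3.

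Now assume statement 3, so that (3) holds. Put $q=Q/\lambda^{k_0}$, and work with the measures $\sigma=\lambda^{k_0}\rho$. Costs become $\int P^2q\,d\sigma$. Two such measures give twins whenever their moments of orders $1,\dots,n$ agree.

**Step 1: $q$ is bounded along a sequence tending to zero.** Let $\theta\le1/4$. The measures $\delta_\theta/\theta$ and $\delta_{2\theta}/(2\theta)$ have the same first moment, and their higher moments differ by $O(\theta)$. Complete them by (T1), and add $\theta\beta$ to both.

Placing the root of $P$ at the small atom shows that both optimal costs are $O(1/\theta)$. By (3) and (T2),

$$
q(\theta)R(\theta)^2=O(K),\qquad q(2\theta)R(2\theta)^2=O(K),\qquad \theta^2|R|_1^2=O(K).
$$

Since $1=R(0)=2R(\theta)-R(2\theta)+O(\theta^2|R|_1)$, we obtain

$$
\min\{q(\theta),\,q(2\theta),\,\theta^{-2}\}=O(K). \tag{4}
$$

In particular, $\liminf_{\theta\to0}q(\theta)<\infty$.

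**Step 2: $\inf_\lambda q(\lambda)/\lambda^n>0$.** Suppose not, and fix a small $\theta$. For any $\eta\in(0,1)$, there are points $\theta_1,\dots,\theta_n\le\theta$ with $\theta_{i+1}\le\theta_i/2$ and $q(\theta_i)\le\eta\theta_i^n$. The interpolation polynomials

$$
\ell_i(\lambda)=\frac{\lambda}{\theta_i}\prod_{j\ne i}\frac{\lambda-\theta_j}{\theta_i-\theta_j}
$$

are bounded by $(2/\theta_i)^n$ on $[0,1]$. Consider the signed measure

$$
\chi=\sum_i\Big(\int\ell_i\,d(\beta-\delta_\theta)\Big)\delta_{\theta_i}.
$$

It has the same moments of orders $1,\dots,n$ as $\beta-\delta_\theta$, and $\int q\,d|\chi|=O(\eta)$. Thus $\delta_\theta+\chi^+$ and $\beta+\chi^-$ give twins.

The first has optimal cost $O(\eta)$, using $P=1-\lambda/\theta$. The second has optimal cost $O(1)$, using $P=1$. By (3), $q(\theta)R(\theta)^2=O(K\eta)$ and $|R|_1=O(\sqrt K)$. For small $\eta$, this gives

$$
\tfrac12\le|R(\theta)-1|\le\theta|R|_1=O(\theta\sqrt K),
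$$

which is false if $\theta$ was chosen small enough.

**Step 3: moments determine integrals of $q$ up to a constant.** We show that there is a constant $D_0$ such that

$$
\int q\,d\sigma_+\le D_0\int q\,d\sigma_- \tag{5}
$$

whenever $\sigma_+$ and $\sigma_-$ have the same moments of orders $0,\dots,n$.

If $\sigma_-=0$, then $\sigma_+=0$. Otherwise, normalize so that $\int q\,d\sigma_-=1$. Put $b=2+\int q\,d\beta$ and $W=4Kb$. Let $\theta\to0$ along the sequence of Step 1, with $\sigma_\pm$ fixed, and define

$$
\tau_\pm=\frac{W}{q(\theta)}\,\delta_\theta+\frac{\theta^2}{\lambda^2}\,(\sigma_\pm+\beta).
$$

The moments of orders $2,\dots,n$ agree. The first moments differ by $h\theta^2$, for some $h\ge0$ independent of $\theta$. Add $h\theta\,\delta_\theta$ to the measure with the smaller first moment. The remaining discrepancies are at most $h\theta^3$, and (T1) removes them with mass $o(\theta^2)$.

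For small $\theta$, the optimal cost of the modified $\tau_-$ is at most $b$, using $P=1-\lambda/\theta$. That of the modified $\tau_+$ is at most $W+1$, using $P=1$ and $\theta q(\theta)\to0$.

Inequality (3) for $\tau_-$ gives $|R(\theta)|\le\frac12$ and $\theta|R|_1\le G$, where $G\ge1$ does not depend on $\sigma_\pm$ or $\theta$. Take $\theta$ so small that $\sigma_+$ is supported above $8\theta$. Then (T3), together with (3) for $\tau_+$, gives

$$
\int_{(0,\,1/(4G)]}q\,d\sigma_+\ \le\ 64\int\frac{\theta^2R^2}{\lambda^2}\,q\,d\sigma_+\ \le\ 64K(W+1).
$$

On $[1/(4G),1]$, the function $q$ is at most a constant times $\lambda^n$. Moreover, $\int\lambda^nd\sigma_+=\int\lambda^nd\sigma_-$ is bounded by a constant, by Step 2. This proves (5).

**Step 4: duality.** For a finite set $\Lambda\subset(0,1]$, consider the linear inequalities

$$
q(\lambda)\le p(\lambda)\le D_0\,q(\lambda)\quad(\lambda\in\Lambda),\qquad p\in\mathbb R_n[X].
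$$

By Farkas' lemma, infeasibility would produce measures $\sigma_\pm$ on $\Lambda$ that contradict (5). So the solution set is nonempty. It is compact once $\Lambda$ has $n+1$ points.

By the finite intersection property, one polynomial $p$ satisfies $q\le p\le D_0q$ on all of $(0,1]$. A polynomial that is positive on $(0,1]$ is comparable there to $\lambda^j$, where $j\ge0$ is its order of vanishing at zero. Hence $Q$ is comparable to $\lambda^{k_0+j}$. ∎

### 2.3 From quadrature to the optimal ratio

We now prove Theorem 1.2. Write $\theta=1/\kappa$.

If $a<k_0$, then $k_0=1$. CG uses $t+1$ calls and has ratio $\kappa^{(1-a)/2}$, by comparison of the norms. The twins of Step 1 are supported in $[\theta,1]$, so (4) with $q=\lambda^{a-1}$ gives the matching lower bound.

From now on, let $k=\lfloor a\rfloor\ge k_0$ and $0<\alpha<1$. We work with $\omega=\lambda^k\rho$ and the quadratic form

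$$
F(P)=\int\lambda^\alpha P^2d\omega,\qquad F_{\min}=\min_{\mathcal P_t}F=(E_t^Q)^2 .
$$

Replacing $\lambda^\alpha$ by the polynomial $\theta^\alpha+\lambda$ and comparing norms only gives the exponent $\alpha(1-\alpha)/2$. To improve it, we bound $F$ from above and below by two computable forms whose *determinants* are close. We then minimize their geometric mean.

**Lemma 2.2.** *Let $0\prec L\preceq U$ be quadratic forms on $\mathbb R_t[X]$ with $\det U\le\Delta\det L$. Let $\hat P$ minimize $L\#_{1/2}U$ over $\mathcal P_t$. Then $U(\hat P)\le\Delta\min_{\mathcal P_t}L$. Moreover, every form $0\preceq F\preceq U$ satisfies*

$$
F(\hat P)\le2\sqrt\Delta\,\min_{\mathcal P_t}(F+L).
$$

*Proof.* Choose coordinates in which $L\#_{1/2}U=I$ and $U=L^{-1}=\operatorname{diag}(d_1,d_2,\dots)$, with $d_1\ge d_2\ge\dots\ge1$. Then $\prod_jd_j^2\le\Delta$, and $\hat P$ has the smallest Euclidean norm in $\mathcal P_t$. For any $P\in\mathcal P_t$,

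$$
U(\hat P)\le d_1\|P\|^2\le d_1^2L(P),
$$

which is the first claim.

Let $M=F+L$, so that $L\preceq M\preceq2U$. Let $x,y$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $M$. Since $M^{-1}\succeq L/2$,

$$
\frac{\lambda_{\min}(M)}{\lambda_{\max}(M)}=\langle x,M^{-1}x\rangle\langle y,My\rangle\ge\tfrac12\langle x,Lx\rangle\langle y,Ly\rangle\ge\frac1{2d_1d_2}.
$$

The last step uses Hadamard's inequality and interlacing for the compression of $L$ to $\operatorname{span}\{x,y\}$. As $d_1d_2\le\sqrt\Delta$, we get $M(\hat P)\le2\sqrt\Delta\,M(P)$ for every $P\in\mathcal P_t$. ∎

**The computable forms.** The allowed calls give the moments of $\omega$ of orders $1,\dots,2t+2$. If $k>k_0$, they also give its mass.

If $\omega$ has at most $t$ atoms, CG finds $x_\star$ from the same data. Otherwise, write the $(t+1)$-point Gauss rule of $\lambda\omega$ as $\lambda\gamma$. Then $\gamma$ is supported in $[\theta,1]$, and it has the same moments of orders $1,\dots,2t+2$ as $\omega$. The missing mass

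$$
u_\star=\int d\omega-\int d\gamma
$$

is nonnegative. For $u\ge0$, define the positive definite forms

$$
A_u(P)=\int P^2d\gamma+uP(0)^2,\qquad B(P)=\int\lambda P^2d\gamma,
$$

$$
L_u(P)=\int(\lambda+\theta)^\alpha P^2d\gamma+u\theta^\alpha P(0)^2 .
$$

On $\mathbb R_t[X]$ we have $A_{u_\star}(P)=\int P^2d\omega$ and $B(P)=\int\lambda P^2d\omega$. Put $D=(\kappa+1)^{\alpha(1-\alpha)}$.

**Lemma 2.3.** *We have $\frac12L_{u_\star}\preceq F\preceq A_{u_\star}\#_\alpha B$. For every $u\ge0$, the form $U_u=A_u\#_\alpha(B+\theta A_u)$ satisfies $L_u\preceq U_u$ and $\det U_u\le D\det L_u$.*

*Proof.* The upper bound on $F$ is the operator Jensen inequality for multiplication by $\lambda$ on $L^2(\omega)$.

For the lower bound, the representation $x^\alpha=c_\alpha\int_0^\infty\frac{x}{x+s}s^{\alpha-1}ds$, with $c_\alpha>0$, gives

$$
(\lambda+\theta)^\alpha=\theta^\alpha+c_\alpha\int_0^\infty\frac{\lambda}{\lambda+\theta+s}\,\frac{s^\alpha}{\theta+s}\,ds .
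$$

The function $P^2/(\lambda+\theta+s)$ is a polynomial of degree at most $2t-1$ plus a nonnegative multiple of $1/(\lambda+\theta+s)$. The Gauss rule therefore bounds its integral against $\lambda\omega$ from below. It follows that

$$
L_{u_\star}(P)\le\int(\lambda+\theta)^\alpha P^2d\omega\le2F(P).
$$

Now let $Z$ be multiplication by $\lambda+\theta$ on $L^2(\gamma+u\delta_0)$, and let $V=\mathbb R_t[X]$. In an orthonormal basis of $V$, we have $L_u=(Z^\alpha)_V$ and $U_u=(Z_V)^\alpha$. Hence $L_u\preceq U_u$, with equality if $u=0$.

If $u>0$, then $V$ is a hyperplane. Let $v$ be its unit normal. The cofactor formula $\det Z_V=\det Z\,\langle v,Z^{-1}v\rangle$, applied to $Z$ and to $Z^\alpha$, gives

$$
\frac{\det U_u}{\det L_u}=\frac{\langle v,Jv\rangle^\alpha}{\langle v,J^\alpha v\rangle},\qquad J=(1+\theta)Z^{-1}.
$$

The spectrum of $J$ lies in $[1,\kappa+1]$, so

$$
\langle v,J^\alpha v\rangle\ge\max\{1,(\kappa+1)^{\alpha-1}\langle v,Jv\rangle\}\ge\big((\kappa+1)^{\alpha-1}\langle v,Jv\rangle\big)^\alpha .
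$$

The ratio of determinants is therefore at most $D$. ∎

> **Algorithm 1 (Geometric-mean quadrature method).**
>
> 1. Compute $\gamma$ from the moments.
> 2. If $k>k_0$, set $L=L_{u_\star}$ and $U=U_{u_\star}$.
> 3. If $k=k_0$, set $u=\theta^{-\alpha}\min_{\mathcal P_t}L_0$ and $c=D^{1/(1+\alpha)}$. Then set $L=L_u$ and $U=A_{cu}\#_\alpha(B+\theta A_u)$.
> 4. Let $\hat P=1-\lambda\hat p$ minimize $L\#_{1/2}U$ over $\mathcal P_t$. Return $x_0-\hat p(H)g$.

**Upper bound.** The squared error of the output is $F(\hat P)$. If $k>k_0$, Lemmas 2.2 and 2.3 give $F(\hat P)\le6\sqrt D\,F_{\min}$.

Let $k=k_0$, so that $u_\star$ is unknown. The form $A_{cu}$ is a rank-one modification of $A_u$, and $A_u\preceq A_{cu}\preceq cA_u$. Thus $\det A_{cu}\le c\det A_u$, and

$$
L\preceq U,\qquad\det U\le c^{1-\alpha}D\det L=c^2\det L .
$$

On $\mathcal P_t$ we have $L=L_0+u\theta^\alpha$. Hence $\min_{\mathcal P_t}L=2u\theta^\alpha$. Also $L_0\preceq2F$, so $u\theta^\alpha\le2F_{\min}$. There are two cases.

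- If $u_\star\le cu$, then $F\preceq U$ and $\min_{\mathcal P_t}(F+L)\le5F_{\min}$. Lemma 2.2 gives $F(\hat P)\le10c\,F_{\min}$.

- If $u_\star>cu$, then $F\preceq\frac{u_\star}{cu}U$. The first claim of Lemma 2.2 gives $F(\hat P)\le2c\,u_\star\theta^\alpha$. This is at most $2c\,F_{\min}$, because $F\ge\theta^\alpha A_{u_\star}\ge\theta^\alpha u_\star$ on $\mathcal P_t$.

In all cases, the ratio is at most $\sqrt{10}\,(\kappa+1)^{\varphi(a)}\le4\kappa^{\varphi(a)}$.

**Lower bound.** We construct two twins. On the first, a good polynomial must nearly vanish at a point of order $\theta$. On the second, this makes it too large at an intermediate eigenvalue $s$. Put

$$
s=\begin{cases}\theta^{2\alpha/(1+\alpha)},&k=k_0,\\ \theta^\alpha,&k>k_0,\end{cases}\qquad w=\frac{\theta^2}{s^3},\qquad W=s^{-(1-\alpha)/2}=\kappa^{2\varphi(a)} .
$$

As $\theta\to0$, the quantities $\theta/s$, $s\sqrt W$ and $(\theta/s)^2W$ all tend to zero. To obtain twins, it suffices that $\omega_1$ and $\omega_2$ share the $n$ consecutive moments starting at order $k_0+1-k$. We first match the orders up to $2$.

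- If $k=k_0$, set $z=2\theta$ and
$$
\omega_1=\frac{s-\theta}{2s^2}\,\delta_{2\theta},\qquad\omega_2=\frac{s-2\theta}{s^2}\,\delta_\theta+w\,\delta_s .
$$
Direct calculation shows that their moments of orders $1$ and $2$ agree.

- If $k>k_0$, let $\chi$ be the signed measure on $\{\theta,2\theta,\dots,(k-k_0+2)\theta\}$ with the same moments of orders $k_0+1-k,\dots,2$ as $w\delta_s$. Rescaling the Vandermonde system by $\theta$ shows that $|\chi|$ has mass $O(ws^2/\theta^2)=O(1/s)$. Set $z=\theta$ and
$$
\omega_1=W\theta^{-\alpha}\delta_\theta+\chi^+,\qquad\omega_2=W\theta^{-\alpha}\delta_\theta+\chi^-+w\,\delta_s .
$$

In both cases, the moments of orders $j\ge3$ differ by $O(ws^3+\theta^3/s)=O(\theta^2)$. Complete the measures by (T1), and add $\theta^2\beta$ to both. For small $\theta$, this gives twins supported in $[\theta,1]$.

Using $P=1-\lambda/z$, the optimal cost of $\omega_1$ is $O(1)$. Using $P=1$ and $ws^\alpha=(\theta/s)^2W^2$, the optimal cost of $\omega_2$ is $O(W)$. Moreover, $z^\alpha\omega_1(\{z\})=\Omega(W)$.

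Inequality (3) for $\omega_1$ gives $WR(z)^2=O(K)$ and $z|R|_1=O(\sqrt K)$. Suppose that $K$ is at most a sufficiently small constant times $W$. Then $|R(z)|\le\frac12$, and (T3) applies at $\lambda=s$ for small $\theta$. Inequality (3) for $\omega_2$ yields

$$
O(KW)\ \ge\ ws^\alpha R(s)^2\ \ge\ \frac{ws^{\alpha+2}}{256\,\theta^2}=\frac{W^2}{256}.
$$

So $K=\Omega(W)$ in any case, that is, $C=\Omega(\kappa^{\varphi(a)})$. This completes the proof of Theorem 1.2. ∎

### 2.4 From the optimal value to gradient calls

*Proof of Theorem 1.3.*

**A method that guesses $f_\star$.** With $T$ calls, compute the CG iterate $y\in x_0+\mathcal K_{T-1}$. Put $m=T-1-t$. The Chebyshev polynomial $\mathsf T_{2m+1}$ defines

$$
S(\lambda)=\frac{(-1)^m\,\mathsf T_{2m+1}(\sqrt\lambda)}{(2m+1)\sqrt\lambda}\in\mathcal P_m,\qquad\max_{[0,1]}\sqrt\lambda\,|S(\lambda)|=\frac1{2m+1}\le\frac2T .
$$

Let $P\in\mathcal P_t$ attain $E_t$. Comparing CG with the polynomial $SP$ gives

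$$
\|y-x_\star\|\le\sqrt\kappa\,\|H^{1/2}(y-x_\star)\|\le\frac{2\sqrt\kappa\,\varepsilon}{T}\triangleq r .
$$

If $\dim\mathcal K_{T-1}<T-1$, then $y=x_\star$. Otherwise, $H\mathcal K_{T-2}$ is a hyperplane of $\mathcal K_{T-1}$, and we can compute its unit normal $v$.

Let $x^\circ$ be the projection of $x_\star$ on $x_0+\mathcal K_{T-1}$, which is the iterate of [10]. Both $y-x_\star$ and $x^\circ-x_\star$ are orthogonal to $H\mathcal K_{T-2}$, and $\|y-x^\circ\|\le r$. Hence $x^\circ$ lies on the known segment $y+[-r,r]v$. Its position there is fixed by the equation

$$
\langle x_0-x^\circ,g\rangle=2(f(x_0)-f_\star),
$$

so choosing a point of the segment amounts to guessing $f_\star$.

Return a uniform point of the segment. Since $\|x^\circ-x_\star\|\le\varepsilon$, the method succeeds whenever this point is within $\sqrt{C^2-1}\,\varepsilon$ of $x^\circ$. The probability of this event is at least

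$$
\min\Big\{1,\frac{\sqrt{C^2-1}\,\varepsilon}{2r}\Big\}\ge\min\Big\{1,\frac{CT}{5\sqrt\kappa}\Big\}.
$$

**A family of twins.** For the upper bound on $p_\star$, we may assume $8T\le\sqrt\kappa$, since it is trivial otherwise. Let $\theta=1/\kappa$ and $N=4T$, so that $4\theta N^2\le1$.

Markov's inequality for polynomials gives

$$
|p^{(j)}(\theta)|\le(4N^2)^j\max_{[\theta,1]}|p|\qquad\text{for } p\in\mathbb R_N[X].
$$

By the Hahn–Banach and Carathéodory theorems, the functional $p\mapsto p^{(j)}(\theta)$ is integration against a finitely supported signed measure $\chi_j$ on $[\theta,1]$, of total variation at most $(4N^2)^j$. For $z\in[\theta,2\theta]$, define

$$
\nu_z=\delta_z+\sum_{j=1}^N\frac{\theta^j|\chi_j|-(z-\theta)^j\chi_j}{j!},\qquad\rho_z=\lambda^{-2}\nu_z .
$$

The sum is a nonnegative measure of mass at most $2(e^{4\theta N^2}-1)\le16\theta N^2$. By Taylor's formula, $\int p\,d\nu_z$ does not depend on $z$ for $p\in\mathbb R_N[X]$. So the $\rho_z$ are twins for uninformed methods.

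Using $P=1-\lambda/z$, we find

$$
E_1\le\|\lambda^{-1}-z^{-1}\|_{L^2(\nu_z)}\le\kappa\sqrt{16\theta N^2}=16T\sqrt\kappa .
$$

Multiplying all the measures by one constant only changes the scale, so we may assume $\varepsilon=16T\sqrt\kappa$. Then $E_t\le\varepsilon$ on all these instances.

**One polynomial serves at most one twin.** Choose $z_1,\dots,z_M$ so that the numbers $1/z_i\in[\kappa/2,\kappa]$ are spaced by $4C\varepsilon$. This is possible with

$$
M\ge\frac{\kappa}{8C\varepsilon}=\frac{\sqrt\kappa}{128\,CT}.
$$

Apply Lemma 2.1, and write $R=1-\lambda p$ with $\deg p\le T$. On the event of that lemma, success of run $i$ implies $\|p-\lambda^{-1}\|_{L^2(\nu_{z_i})}\le\sqrt2\,C\varepsilon$. Therefore

$$
\|p-z_i^{-1}\|_{L^2(\nu_{z_i})}\le(\sqrt2\,C+1)\varepsilon<2C\varepsilon .
$$

On $\mathbb R_T[X]$ this norm does not depend on $i$, and the constant polynomial $1$ has norm at least $1$. By the triangle inequality, at most one run succeeds. The average success probability is thus at most $1/M+\eta$. Letting $\eta\to0$ proves the claim. ∎

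**Remark 2.4 (One step against $\sqrt\kappa$).** Let $T\le\sqrt\kappa/512$, and take $C=\sqrt\kappa/(256T)$. The instances above have initial distance between $\kappa/2$ and $1.01\kappa$. On each of them, one step of the method of [10] divides the distance by at least $\sqrt\kappa/(32T)$. For any uninformed method with $T$ calls, there is one of them on which, with probability at least $0.4$, it fails to divide the distance by $17$.

Theorem 1.3 also covers side information other than $f_\star$, and the time needed merely to pass near the solution.

**Corollary 2.5.** *Consider uninformed methods on the instances of $\mathcal Q_\kappa$ with $E_t\le\varepsilon$, and require success probability $2/3$.*

1. *Given $b$ bits of arbitrary advice about the instance, returning a point within $2\varepsilon$ of $x_\star$ requires $\Omega(2^{-b}\sqrt\kappa)$ calls, and $O(t+2^{-b}\sqrt\kappa)$ calls suffice.*
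2. *Without advice, querying at least one point within $2\varepsilon$ of $x_\star$ requires $\Omega(\kappa^{1/4})$ calls, and $O(t+\kappa^{1/4})$ calls suffice.*

*Proof.* The upper bound on $p_\star$ did not use $T\ge2t$. Guessing the advice gives $\frac23\,2^{-b}\le256T/\sqrt\kappa$. Returning a uniformly chosen query point gives $\frac2{3T}\le256T/\sqrt\kappa$. These are the two lower bounds.

For the upper bounds, cover the segment $y+[-r,r]v$ by $\lceil2\sqrt\kappa/T\rceil$ intervals of radius $\varepsilon$. One of their centers is within $2\varepsilon$ of $x_\star$. For statement 1, take $T=\max\{2t,\lceil2^{1-b}\sqrt\kappa\rceil\}$ and let the advice name that center. For statement 2, take $T=\max\{2t,\lceil\kappa^{1/4}\rceil\}$ and query every center. ∎

## 3 Concluding remarks and discussion

The optimal value supplies one moment of the spectral measure that gradients do not provide. This moment adds the distance to the list of errors that admit an instance-optimal method, and it shifts the exponent $\varphi$ by one power of $H$. Without it, CG achieves the best possible trade-off between gradient calls and loss in distance, up to a constant. The similar behavior of the two methods observed in [10] therefore cannot hold on every instance.

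The results have three limits. They assume exact arithmetic. The lower bounds choose the dimension large in terms of $T$, and we do not know the smallest dimension in which they hold for randomized methods. Finally, Theorem 1.2 is sharp in $\kappa$ for each fixed admissible budget $T$, while the joint dependence on $\kappa$ and $T$ is determined here only for the distance.
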